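\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{defi}{\textbf{Definition}}
\newtheorem{thom}{\textbf{Theorem}}
\newtheorem{lema}{\textbf{Lemma}}
\newtheorem{rek}{\textbf{Remark}}
\newtheorem{pbm}{\textbf{Problem}}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\BR}{\mathbb{B}}
\newcommand{\WR}{\mathbb{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GW}{\mathcal{G}^{\textup{J}}_{\textup{WR}}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Security Levels and Learning Times of Better-Response Self-Play in Two-Player Symmetric Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In weakly better-response self-play, a randomly selected player replaces its strategy by one that does at least as well against the current opponent. Yan \emph{et al.} showed that, in a two-player symmetric game, a long enough run returns only strategies preferred by their non-dominated metric. This paper asks which metric identifies the learnable strategies exactly, and how long the run must be. First, we prove that in a zero-sum game, however intransitive, a strategy is learnable if and only if its \emph{security level} reaches a threshold. On games without a pure equilibrium, and up to tie-breaking, this is the only ranking of payoff distributions with that property. Then, for $n$ strategies and uniformly drawn responses, we determine the worst-case expected time to enter a sink equilibrium. It is $\Theta(n^{3/2})$ over zero-sum games without ties, $2n^2+O(n)$ over all zero-sum games, and $(2n/\e)^{n^2/2}\e^{O(n\log n)}$ over all symmetric games. Finally, a worked example compares the metrics.
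\end{abstract}

\begin{IEEEkeywords}
Game theory, better responses, self-play, sink equilibrium, security level, mixing time
\end{IEEEkeywords}

\section{Introduction}

\emph{Problem description and motivation:} An entrant to a competition trains against copies of itself and then commits one strategy, without seeing the strategy of its rival. Yan \emph{et al.}~\cite{yan} studied this situation by pairing self-play algorithms with metrics on the strategies of a single player. For strictly best-response self-play they found an exact partner, the best-dominating (BD) metric, in games without pure equilibria. For weakly better-response self-play, which they regard as the more practical algorithm, they obtained an inclusion: every learnable strategy is preferred by their non-dominated (ND) metric. The inclusion can be strict, and it concerns runs of an unspecified, sufficiently large length.

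This paper asks what the second algorithm selects for, and how soon. The algorithm only compares payoffs against one opponent at a time. Nevertheless, in zero-sum games it turns out to select by the worst-case payoff against all opponents, and to do so in time polynomial in the number of strategies. Both properties fail in general symmetric games.

\emph{Literature review:} Sink equilibria were introduced in \cite{goemans} and underlie the evaluation method $\alpha$-Rank \cite{alpharank}; see \cite{survey} for a survey and \cite{abbadi} for their relation to regularized learning. For the evaluation, the closest results are those of Biggar and Shames. They proved in \cite{structure} that a zero-sum game has a unique sink equilibrium under weakly better responses, and that if it contains $(s,t)$ and $(s',t')$, then it contains $(s,t')$ or $(s',t)$. In \cite{attractor} they showed that it contains the support of a Nash equilibrium and determines the attractor of the replicator dynamics. Muller \emph{et al.}~\cite{muller} related the sink of the single-population digraph to dominance when all winning margins are equal. These works do not identify the strategies in the sink by a score computed from their own payoffs.

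For the learning, random better-response dynamics were studied by Friedman and Mezzetti \cite{friedman}. Amiet \emph{et al.}~\cite{amiet} considered the uniform version used here. They showed that in two-player games with i.i.d.\ payoffs it reaches a pure equilibrium with high probability whenever one exists. Convergence times and cycles of best-response dynamics in random games are analyzed in \cite{heinrich,karelas}. Ackermann \emph{et al.}~\cite{ackermann} proved exponential lower bounds for random better responses in matching markets with many players. To our knowledge, the worst case over two-player games has not been determined.

\emph{Contributions:} For symmetric games with $n$ strategies, we obtain the following results.
\begin{enumerate}[label=(\roman*)]
\item In zero-sum games, the learnable strategies form an upper level set of the security level (Theorem~\ref{thm:security}). For these games, this replaces the inclusion in \cite{yan} by an equality. On games without pure equilibria, every score of payoff distributions with this property refines the security ranking. Beyond zero-sum games no such score exists (Theorem~\ref{thm:unique}).
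\item Over zero-sum games in which at most $m$ strategies tie against any one opponent, the worst-case learning time is $\Theta(\sqrt m\,n^{3/2})$. Without a restriction on ties it is $2n^2+O(n)$. The mixing time has the same worst-case order (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item Over all symmetric games, the worst-case learning time is $(2n/\e)^{n^2/2}\e^{O(n\log n)}$, even if the only sink equilibrium is a strict Nash equilibrium (Theorem~\ref{thm:general}).
\end{enumerate}

\emph{Paper organisation:} Section~\ref{sec:problem} states the problems, and Section~\ref{sec:defs} defines the metrics and the learning time. Section~\ref{sec:main} proves the results. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.

\noindent\textbf{Notations.} Logarithms are natural, $\Z_N$ is the group of integers modulo $N$, and $\max\emptyset=-\infty$. For a finitely supported distribution $\mu$, $\min\mu$ is its smallest atom. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Table~\ref{tab:notation} lists the main symbols.

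\begin{table}
\caption{Notation Table}\label{tab:notation}
\centering
\begin{tabular}{p{.16\linewidth}p{.70\linewidth}}
\hline
Symbol & Description\\
\hline
$\cS$, $n$ & Strategy set and its size\\
$J(s,t)$ & Payoff of $s$ against $t$\\
$\BR(t)$ & Best responses to $t$\\
$\WR(s,t)$ & Strategies at least as good as $s$ against $t$\\
$H$ & Sink equilibrium of a zero-sum game\\
$Q$ & Set of learnable strategies\\
$\sigma(s)$, $\mu_s$ & Security level and payoff distribution of $s$\\
$m$ & Tie multiplicity\\
$T(G)$ & Learning time of a game $G$\\
\hline
\end{tabular}
\end{table}

\section{Problem Statement}\label{sec:problem}

\subsection{Two-Player Symmetric Games}

A two-player symmetric normal-form game (S-NFG) $G$ consists of a set $\cS$ of $n\ge2$ strategies and a function $J:\cS\times\cS\to\mathbb R$. At the joint strategy $(s,t)$, player 1 receives $J(s,t)$ and player 2 receives $J(t,s)$. The game is \emph{zero-sum} if $J(s,t)=-J(t,s)$ for all $s,t$.

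The best responses to $t$ form the set $\BR(t)=\arg\max_uJ(u,t)$. For a player who holds $s$ against $t$, the \emph{weakly better responses} form the set
\[
\WR(s,t)=\{u\in\cS\mid J(u,t)\ge J(s,t)\},
\]
which contains $s$ and $\BR(t)$. The \emph{tie multiplicity} $m$ is the largest number of strategies that receive the same payoff against a single strategy. The game is \emph{tie-free} if $m=1$.

\subsection{Problem of Interest}

We consider players who train by repeatedly moving to weakly better responses, and address two problems.

\begin{pbm}[Exact evaluation]
Find a score, computed from the payoffs of a single strategy, that separates the strategies which survive a long run from those which do not.
\end{pbm}

\begin{pbm}[Learning time]
Determine how many episodes a long run requires in the worst case.
\end{pbm}

\section{Exact Metrics and Learning Times}\label{sec:defs}

\subsection{Sink Equilibrium}

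The joint strategy weakly better-response digraph $\GW$ of \cite{yan} has node set $\cS\times\cS$. Its edges are the moves in which one player switches to a weakly better response. A set of nodes is \emph{closed} if no edge leaves it.

\begin{defi}[Sink equilibrium and learnable strategies]
A \emph{sink equilibrium (SE)} is a closed strongly connected component of $\GW$. A strategy is \emph{learnable} if it occurs in a joint strategy of some SE. The set of learnable strategies is $Q$.
\end{defi}

The set $Q$ is written $\mathbb Q^{\textup{J}\#}_{\textup{WR}}$ in \cite{yan}. Every nonempty closed set contains an SE, and swapping the players maps SEs to SEs.

\subsection{Strategy Evaluation}

\begin{defi}[Exact metric]
A function $M:\cS\to\mathbb R$ is \emph{exact} for $G$ if $M(s)>M(t)$ whenever $s\in Q$ and $t\notin Q$.
\end{defi}

\begin{defi}[Payoff distribution and security level]
The \emph{payoff distribution} $\mu_s$ is the law of $J(s,t)$ for $t$ uniform on $\cS$. The \emph{security level} of $s$ is $\sigma(s)=\min_tJ(s,t)=\min\mu_s$. A maximizer of $\sigma$ is a \emph{maximin strategy}.
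\end{defi}

Average payoff, median payoff and win rate are other functions of $\mu_s$. In a zero-sum game, $\sigma(s)=J(s,b)\le0$ for all $b\in\BR(s)$. Such a game has a pure Nash equilibrium if and only if $\sigma(s)=0$ for some $s$.

\subsection{Strategy Learning}

Algorithm 2 of \cite{yan} does not specify which weakly better response is learnt. The set $Q$ is defined without this choice, but running times depend on it. We use the uniform choice, as in \cite{amiet}. It is what a player obtains by sampling strategies at random until one is not worse than its current strategy.

\begin{defi}[Uniform self-play and learning time]
In each \emph{episode}, a fair coin selects a player. If this player holds $s$ against $t$, it draws its new strategy uniformly from $\WR(s,t)$. The \emph{learning time} $T(G)$ is the expected number of episodes until the joint strategy lies in an SE, maximized over the initial joint strategy.
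\end{defi}

\begin{rek}\label{rem:budget}
By Markov's inequality, $\lceil2T(G)\rceil$ episodes reach an SE with probability at least $1/2$ from every start. Conversely, if $\tau$ episodes do so, then $T(G)\le2\tau$. Thus $T(G)$ determines the required length of a run up to a constant factor.
\end{rek}

\section{Bridges between Security and Learning}\label{sec:main}

We first identify the learnable strategies of zero-sum games and all exact scores. We then bound the learning time of these games from above and below, and finally turn to general S-NFGs.

\subsection{Learnable Strategies in Zero-Sum Games}

The first lemma is due to Biggar and Shames \cite{structure}. We prove it in the form needed later.

\begin{lema}[Common responses]\label{lem:common}
Let $G$ be a zero-sum S-NFG. For any two joint strategies, some player has a strategy that is a weakly better response at both. Moreover, $G$ has a unique SE $H$, and $H$ is invariant under swapping the players.
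\end{lema}

\begin{proof}
Suppose the first claim fails for $(s,t)$ and $(s',t')$. Then $s'\notin\WR(s,t)$, $t'\notin\WR(t,s)$, $s\notin\WR(s',t')$ and $t\notin\WR(t',s')$. These conditions give the contradiction
\[
J(s',t)<J(s,t)<J(s,t')<J(s',t')<J(s',t).
\]
Hence any two nodes lead to nodes at which one player holds the same strategy. A common best response of the other player then leads to a common node. So the SE is unique, and therefore invariant under the swap.
\end{proof}

\begin{thom}[Security level and weakly better-response self-play]\label{thm:security}
Let $G$ be a zero-sum S-NFG. Define
\[
\rho(s)=\max\{J(s,t)\mid(s,t)\in H\},\qquad\theta=\max_s\rho(s).
\]
Then,
\begin{enumerate}[label=(\roman*)]
\item $Q=\{s\in\cS\mid\sigma(s)\ge-\theta\}$, so $\sigma$ is exact;
\item $H=\{(s,t)\mid\rho(s)+\rho(t)\ge0\}$.
\end{enumerate}
\end{thom}

\begin{proof}
Regarding (i), the minimum of $J$ on $H$ is $-\theta$ by Lemma~\ref{lem:common}. If $s\in Q$, then $(s,t)\in H$ for some $t$. Since $H$ is closed, $(s,b)\in H$ for $b\in\BR(s)$, and so $\sigma(s)=J(s,b)\ge-\theta$. Conversely, take $(u,v)\in H$ with $J(u,v)=-\theta$. If $\sigma(s)\ge-\theta$, then $s\in\WR(u,v)$, and so $(s,v)\in H$.

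Regarding (ii), $H$ is closed under the moves of player 2, so $(s,t)\in H$ if and only if $J(s,t)\le\rho(s)$. By symmetry, this is also equivalent to $J(t,s)\le\rho(t)$. The two inequalities thus hold together or fail together. Adding them, or their negations, proves the claim.
\end{proof}

Thus no opponent, learnable or not, can beat a learnable strategy by more than the largest margin that recurs in training. Every strategy with this guarantee is learnable.

\begin{rek}
Part (ii) describes $H$ as a threshold graph with loops. The existence of some such weights also follows from the exchange property in \cite{structure} quoted in the introduction, by standard facts on threshold graphs \cite{threshold}. Part (ii) identifies the weights as payoffs.

Part (i) has a consequence for continuous dynamics. By \cite[Theorem 4.3]{attractor}, the unique attractor of the two-population replicator dynamics consists of the mixed profiles supported in $H$. Hence the pure strategies used in this attractor are exactly those with $\sigma(s)\ge-\theta$.
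\end{rek}

\subsection{Characterizing Exact Metrics}

Let $\mathcal M$ be the set of finitely supported distributions on $\mathbb R$ with rational weights, an atom at $0$ and a negative minimum. It contains every payoff distribution of a zero-sum S-NFG without a pure equilibrium.

\begin{thom}[Uniqueness of the security ranking]\label{thm:unique}
For scores computed from payoff distributions, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $f:\mathcal M\to\mathbb R$. The metric $s\mapsto f(\mu_s)$ is exact for every zero-sum S-NFG without a pure equilibrium if and only if $f(\mu)>f(\nu)$ whenever $\min\mu>\min\nu$.
\item There is a common-interest S-NFG for which no function of the payoff distribution is exact.
\end{enumerate}
\end{thom}

\begin{proof}
Regarding (i), sufficiency is Theorem~\ref{thm:security}. For necessity, let $\mu,\nu\in\mathcal M$ with $\min\mu=-c$. Assume first that
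\begin{equation}\label{eq:mass}
\nu\big((-\infty,-c)\big)\ge\mu(\{-c\}).
\end{equation}
Choose $n$ so that all weights of $n\mu$ and $n\nu$ are integers at least $3$, and regard $n\mu$ and $n\nu$ as multisets of size $n$. Let $\cS$ be the disjoint union of $\{s,t\}$, a set $R$ of size $n\mu(\{-c\})$, and a set $U$ of size $n-|R|-2$. Define $J$ as follows, and complete it by antisymmetry.
\begin{itemize}
\item Arrange $R$ in a cycle in which each strategy beats the next by $c$. All other payoffs within $R$, within $U$ and within $\{s,t\}$ are $0$.
\item For $r\in R$ and $u\in U$, set $J(s,r)=-c$ and $J(u,r)=-c-1$.
\item Let the payoffs $J(t,r)$, $r\in R$, be $|R|$ elements of $n\nu$ smaller than $-c$. They exist by \eqref{eq:mass}.
\item Assign the unused elements of $n\mu$ to the payoffs $J(s,u)$, and those of $n\nu$ to the payoffs $J(t,u)$, $u\in U$.
\end{itemize}
Then $\mu_s=\mu$, $\mu_t=\nu$, and every security level is negative.

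Against any $r\in R$, the strategies in $R\cup\{s\}$ receive at least $-c$ and all others receive less. Also $\BR(s)=R$. Hence the set $(R\cup\{s\})^2\setminus\{(s,s)\}$ is closed and contains $H$. So $t\notin Q$, and some $r\in R$ belongs to $Q$. Since $\sigma(s)=\sigma(r)=-c$, Theorem~\ref{thm:security} gives $s\in Q$. Exactness now yields $f(\mu)>f(\nu)$.

In general, suppose $\min\nu=-d<-c$. Choose $c<c'<d'<d$ and a positive rational $\varepsilon$ smaller than both $\nu(\{-d\})$ and $1-\mu(\{-c\})$. Let $\lambda\in\mathcal M$ put weight $\varepsilon$ at $-d'$, weight $\mu(\{-c\})$ at $-c'$, and the rest at $0$. The first case applies to $(\mu,\lambda)$ and to $(\lambda,\nu)$. Therefore $f(\mu)>f(\lambda)>f(\nu)$.

Regarding (ii), let $\cS=\{s_1,s_2,s_3\}$ and
\[
J=\begin{pmatrix}1&0&0\\0&0&1\\0&1&2\end{pmatrix}.
\]
No edge leaves $(s_1,s_1)$ or $(s_3,s_3)$. Every joint strategy containing $s_2$ reaches $(s_3,s_3)$ by at most two best responses. Thus $s_1\in Q$ and $s_2\notin Q$, although $\mu_{s_1}=\mu_{s_2}$.
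\end{proof}

In particular, average payoff, median payoff and win rate each fail to be exact on some zero-sum game.

\subsection{Learning Time in Zero-Sum Games}

The exponent $3/2$ comes from the next lemma. Without ties, a player climbs to a best response before being interrupted with probability at least of order $n^{-1/2}$, although a single draw may succeed with probability only $1/n$. Put
\[
\kappa=\min\big\{n+1,\;2\sqrt{(m+1)n}\big\}.
\]

\begin{lema}[Reaching a best response]\label{lem:run}
Fix $t\in\cS$. Let $p(s)$ be the probability that a player holding $s$ against $t$ draws a best response before its opponent is next selected. Then,
\begin{enumerate}[label=(\roman*)]
\item $p(s)\ge1/\kappa$ for every $s$;
\item if $|\BR(t)|=1$ and exactly $k$ strategies receive the second largest payoff against $t$, then $\sum_{s\notin\BR(t)}p(s)\le2\sqrt{n/k}$.
\end{enumerate}
\end{lema}

\begin{proof}
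Group the strategies into classes of equal payoff against $t$, from best to worst. Let $c_j\le m$ be the size of class $j$, and $n_j=c_1+\dots+c_j$. For $j\ge2$, let $p_j$ be the value of $p$ on class $j$. Set $A_j=c_1+\sum_{i=2}^jc_ip_i$. Conditioning on the first episode gives $p_j=A_j/(2n_j)$ for $j\ge2$. As $A_j-A_{j-1}=c_jp_j$, we obtain
\begin{equation}\label{eq:ratio}
\frac{A_j}{A_{j-1}}=\Big(1-\frac{c_j}{2n_j}\Big)^{-1}=\frac{2n_j}{n_j+n_{j-1}}.
\end{equation}

Regarding (i), for $s\in\BR(t)$ we have $p(s)=1/2\ge1/\kappa$. For $j\ge2$, \eqref{eq:ratio} and $n_j\le n_{j-1}+m$ give
\[
\Big(\frac{A_j}{A_{j-1}}\Big)^2\ge1+\frac{c_j}{n_j}\ge\frac{n_j+m}{n_{j-1}+m}.
\]
Hence $A_j^2\ge c_1^2(n_j+m)/(c_1+m)\ge n_j/(m+1)$, and so $p_j\ge1/(2\sqrt{(m+1)n})$. Moreover, each episode produces a best response of the player with probability at least $1/(2n)$, and selects the opponent with probability $1/2$. The former happens first with probability at least $1/(n+1)$.

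Regarding (ii), $A_1=1$ and \eqref{eq:ratio} give $A_2\le2$. By the arithmetic--geometric mean inequality, $A_j/A_{j-1}\le\sqrt{n_j/n_{j-1}}$. So the last $A_j$ is at most $2\sqrt{n/n_2}$, where $n_2=k+1$.
\end{proof}

\begin{thom}[Upper bounds for zero-sum games]\label{thm:upper}
Let $G$ be a zero-sum S-NFG. Then,
\begin{enumerate}[label=(\roman*)]
\item $T(G)\le2(n+1)\kappa$. For every start and every integer $r\ge1$, the law of the joint strategy after $r\lceil4(n+1)\kappa\rceil$ episodes is within $2^{-r}$ of the unique stationary law in total variation;
\item if $U$ consists of $k$ strategies with the highest security levels, then from every start player 1 holds a strategy in $U$ within $2n\kappa/k$ episodes in expectation.
\end{enumerate}
\end{thom}

\begin{proof}
Regarding (i), we use the coupling method \cite{levin}. In each episode, two runs share the selected player and a uniformly random ordering of $\cS$. In each run, the player takes its first weakly better response in this ordering. Each run is then uniform self-play, and the runs stay together once they meet.

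Call the runs \emph{aligned} if some player holds the same strategy in both. By Lemma~\ref{lem:common}, some player always has a weakly better response common to both runs. With probability $1/(2n)$, this player is selected and this strategy comes first. So the expected wait for alignment is at most $2n$.

Suppose the runs are aligned, say at $(s,t)$ and $(s',t)$ with $J(s,t)\le J(s',t)$. Then $\WR(s',t)\subseteq\WR(s,t)$. Let player 1 be selected and draw $u$ in the first run. If $u\in\WR(s',t)$, then the second run also draws $u$ and the runs meet. Otherwise the first run still has the smaller payoff. Hence the runs meet if, in the first run, player 1 draws a best response before player 2 is selected. By Lemma~\ref{lem:run}(i), this has probability at least $1/\kappa$.

Let a round consist of the wait for alignment, followed by the episodes up to the next selection of the player holding the shared strategy. Given the past, a round has expected length at most $2n+2$ and makes the runs meet with probability at least $1/\kappa$. So the expected meeting time is at most $2(n+1)\kappa$.

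Since $H$ is the only SE, there is a unique stationary law, supported on $H$. Starting the second run from it bounds $T(G)$. By Markov's inequality, each block of $\lceil4(n+1)\kappa\rceil$ episodes makes the runs meet with conditional probability at least $1/2$. This gives the total variation bound.

Regarding (ii), divide a single run into rounds that end when player 1 is selected. Each has expected length $2$. Suppose player 1 starts a round with $s\notin U$. With probability at least $1/\kappa$, player 2 draws a best response to $s$ during the round, and then remains in $\BR(s)$. In that case player 1 has payoff $\sigma(s)$ when selected. Every strategy in $U$ is then a weakly better response, so one is drawn with probability at least $k/n$. The expected number of rounds is thus at most $n\kappa/k$.
\end{proof}

The algorithm in \cite{yan} returns its last $L$ joint strategies. By (ii), a memory $L=O(\sqrt m\,n^{3/2}\log(2/\delta))$ contains a maximin strategy with probability at least $1-\delta$.

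\begin{rek}
Polynomial mixing does not require uniform draws. Suppose the selected player adopts each weakly better response with probability at least $\eta$, and possibly adopts worse responses too. The two moves in the proof of Lemma~\ref{lem:common} let two runs meet within two episodes with probability at least $\eta^2/4$. So the mixing time is $O(\eta^{-2})$. This covers the two-population $\alpha$-Rank chain \cite{alpharank} of a zero-sum game, with mutants uniform on $\cS$, at every selection intensity. Indeed, with population size $P$, a weakly better mutant fixates with probability at least $1/P$, so one can take $\eta=1/(nP)$.
\end{rek}

We next show that these bounds are attained.

\begin{thom}[Lower bounds for zero-sum games]\label{thm:lower}
There is a constant $c>0$ such that, for every $n\ge4$,
\begin{enumerate}[label=(\roman*)]
\item for each $1\le m\le n$, some zero-sum S-NFG with tie multiplicity at most $m$ has $T(G)\ge c\sqrt m\,n^{3/2}$;
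\item some zero-sum S-NFG has $T(G)\ge2n^2-10n$;
\item in some tie-free zero-sum S-NFG and from some start, the expected time until either player holds a maximin strategy is at least $cn^{3/2}$.
\end{enumerate}
\end{thom}

\begin{proof}
It suffices to treat even $n$, with $2n^2-6n$ in (ii). For odd $n$, take the game with $n-1$ strategies. Add a strategy whose payoffs against the old ones are distinct and below all old payoffs. This creates no ties, and runs started at old joint strategies are unchanged.

Let $n=2h+2$, $N=2h+1$, $\cS=\Z_N\cup\{z\}$ and $D=\Z_N\times\Z_N$. Write $[a]$ for the representative of $a\in\Z_N$ in $\{-h,\dots,h\}$.

Regarding (i), we may assume $m\le N$ after changing $c$. For $a,b\in\Z_N$, set
\[
J(a,b)=[a-b],\qquad J(z,b)=\varepsilon_b\in(0,1),
\]
where the smallest $\varepsilon_b$ occurs exactly $m$ times and the others are distinct. The tie multiplicity is $m$, and $H=\{(z,z)\}$.

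In $D$, the strategy $z$ is a weakly better response exactly for a player with nonpositive payoff. Such a player has at least $h+2$ weakly better responses. So each episode leaves $D$ with probability at most $2/n$. An \emph{excursion} starts when the run leaves $D$, and ends when it returns to $D$ or reaches $H$. For $x\in D$, let $F(x)$ be the probability that the first excursion of a run started at $x$ ends in $H$.

We first bound an average of $F$. Let $p$ be as in Lemma~\ref{lem:run} with $t=z$. Consider an excursion starting at $(z,b)$ or $(b,z)$. To end in $H$, it must either do so before the holder of $z$ is selected, or this player must draw $z$ again when first selected. The holder of $z$ has $h+1=n/2$ weakly better responses against any element of $\Z_N$. So the excursion ends in $H$ with probability at most $p(b)+2/n$. Now let
\[
D_0=\{(a,a+d)\mid a\in\Z_N,\ 0\le d\le h\}.
\]
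The set $D_0$ and the transition probabilities from nodes of $D$ are invariant under rotations of $\Z_N$. Hence, from a uniform start in $D_0$, the first opponent of $z$ is uniform on $\Z_N$. By Lemma~\ref{lem:run}(ii), the average $\bar F$ of $F$ over $D_0$ satisfies
\begin{equation}\label{eq:average}
\bar F\le\frac2N\sqrt{\frac nm}+\frac2n.
\end{equation}

Next we compare $F^*=\max_DF$ with $\bar F$. By symmetry between the players, $F^*$ is attained at some $x=(a,b)\in D_0$. Take any $d_1,\dots,d_4\in\{0,\dots,h\}$. Consider four episodes in which players $1,2,1,2$ are selected and the $i$-th draw is $b+d_1+\dots+d_i$. Each draw takes its player from a nonpositive to a nonnegative payoff. So this sequence has probability at least $(2n)^{-4}$. It ends at $(a',a'+d_4)\in D_0$, where $a'=b+d_1+d_2+d_3$.

The number of triples with integer sum $d_1+d_2+d_3=k$ is symmetric and unimodal in $k\in[0,3h]$, and equals $\binom{k+2}2$ for $k\le h$. Every residue modulo $N$ has a representative between $\lfloor h/2\rfloor$ and $3h-\lfloor h/2\rfloor$. So every $a'$ arises from at least $h^2/8$ triples. Hence there is an absolute constant $\gamma>0$ such that, for each $y\in D_0$, the run stays in $D$ for four episodes and ends at $y$ with probability at least $\gamma/|D_0|$. It leaves $D$ during these episodes with probability at most $8/n$. Therefore
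\[
F^*\le\gamma\bar F+(1-\gamma)F^*+8/n.
\]
With \eqref{eq:average}, this gives $F^*=O(1/\sqrt{mn})$.

A run started in $D$ makes at least $1/F^*$ excursions in expectation. Each is preceded by a stay in $D$ of conditional expected length at least $n/2$. Thus $T(G)\ge n/(2F^*)$, which proves (i).

Regarding (ii), set $J(a,b)=\operatorname{sgn}[a-b]$ and $J(z,b)=1/2$. Again $H=\{(z,z)\}$. From an off-diagonal node of $D$, an episode leaves $D$ with probability $1/(2n)$ and moves to the diagonal with probability $1/(2n)$. From a diagonal node, the first change leads to an off-diagonal node of $D$ with probability $h/(h+1)=(n-2)/n$. Let $w$ be the least expected time to leave $D$ from an off-diagonal node. Then $w\ge n+\frac{n-2}{2n}w$, that is, $w\ge2n^2/(n+2)$.

During an excursion, each episode reaches $H$ with probability $1/(2n)$. It returns to $D$ with probability $(n-2)/(2n)$, always off the diagonal. So the expected number of excursions is $n-1$, and
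\[
T(G)\ge(n-1)w\ge2n^2-6n.
\]

Regarding (iii), set $J(a,b)=[a-b]$ and $J(z,b)=-h+\varepsilon_b$, with distinct $\varepsilon_b\in(0,1)$. The game is tie-free and $z$ is its only maximin strategy. In $D$, only a player with payoff $-h$ can draw $z$, and this player has $n$ weakly better responses.

Consider first the game without $z$. The index $k=[a-b]+h$ moves to a uniform element of $\{k,\dots,2h\}$ or of $\{0,\dots,k\}$, each with probability $1/2$. This is a discrete version of a chain of Diaconis and Freedman \cite{diaconis}, whose stationary law is the arcsine law. Subtracting consecutive balance equations shows that a stationary law $\pi$ of the index satisfies
\[
\pi_{k+1}\Big(1-\frac1{2(2h-k)}\Big)=\pi_k\Big(1-\frac1{2(k+1)}\Big).
\]
Hence $\pi_k=g_kg_{2h-k}$, where $g_k=4^{-k}\binom{2k}k\le(k+1)^{-1/2}$. These products sum to one because $\sum_kg_k\xi^k=(1-\xi)^{-1/2}$. In particular, $\pi_0=\pi_{2h}\le N^{-1/2}$.

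Start the full game from a stationary law of the game without $z$. Adding $z$ only decreases the transition probabilities within $D$. So the first draw of $z$ falls in any given episode with probability at most $(\pi_0+\pi_{2h})/(2n)\le1/(n\sqrt N)$. Its expected time is therefore at least $n\sqrt N/2$, and the same holds for some fixed start.
\end{proof}

In the games of (i) and (ii), the stationary law is concentrated on $(z,z)$. By Remark~\ref{rem:budget}, the mixing bound in Theorem~\ref{thm:upper} therefore also has the optimal order.

\subsection{Learning Time in General Symmetric Games}

Without the zero-sum condition, the shortest route to an SE can pass through almost every pair of strategies, with a likely setback at almost every step.

\begin{thom}[Worst-case learning time]\label{thm:general}
Let $\Lambda_n=(2n/\e)^{n^2/2}$. There is a constant $C$ such that, for all large $n$,
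\begin{enumerate}[label=(\roman*)]
\item every S-NFG with $n$ strategies has $T(G)\le\Lambda_nn^{Cn}$;
\item some tie-free S-NFG with $n$ strategies, whose only SE is a single joint strategy, has $T(G)\ge\Lambda_nn^{-Cn}$. From a uniformly random start, it needs at least $\Lambda_nn^{-Cn}$ episodes with probability $1-O(1/n)$.
\end{enumerate}
\end{thom}

\begin{proof}
By symmetry, the unordered pair of current strategies is a Markov chain, and it determines whether the run is in an SE. We work with this chain. The strategy kept in a move is called the \emph{pivot} of the move.

Regarding (i), take a shortest path from a given pair to an SE. Let its $k$-th move have pivot $v_k$ and replace $a_k$ by $b_k\ne a_k$. This move has probability at least $1/(2|\WR(a_k,v_k)|)$. If moves $k<l$ have the same pivot $v$, then
\[
J(b_k,v)\ge J(a_k,v)>J(b_l,v)\ge J(a_l,v).
\]
The strict inequality holds because otherwise move $k$ could go directly to $\{v,b_l\}$ and shorten the path. So the strategies $a_k,b_k$ of the moves with pivot $v$ are all distinct, and there are at most $\lfloor n/2\rfloor$ such moves. If move $k$ is followed by $j$ further moves with pivot $v$, then $|\WR(a_k,v)|\le n-2j$.

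Thus the path has at most $n^2/2$ moves, and it is followed with probability at least $\Pi^{-n}$, where
\[
\Pi=\prod_{j=0}^{\lfloor n/2\rfloor-1}2(n-2j)=(2n/\e)^{n/2}n^{O(1)}
\]
by Stirling's formula. As this holds from every start, $T(G)\le n^2\Pi^n$.

Regarding (ii), let $n=2h+2\ge6$ and $N=2h+1$. For odd $n$, add a strategy that is the unique worst response to every strategy, without creating ties. This affects only a fraction $O(1/n)$ of the starts and adds no SE.

Let $\cS=\Z_N\cup\{z\}$ and $\ell=\binom N2$. Choose an Euler circuit $v_0,v_1,\dots,v_\ell=v_0$ of the complete graph on $\Z_N$ that begins with $0,1,\dots,N-1,0$. It exists because the remaining edges form a connected graph with even degrees. Put $v_{\ell+1}=z$, and define
\begin{align*}
J(v_{k+1},v_k)&=1-2k&&(0\le k\le\ell),\\
J(v_{k-1},v_k)&=-2k&&(1\le k\le\ell),
\end{align*}
and $J(z,z)=0$. No entry is defined twice, as the circuit uses each edge once. Let all other entries be distinct and smaller than $-2\ell$. The game is tie-free.

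Write $x_k=\{v_{k-1},v_k\}$ for $1\le k\le\ell+1$. There is a move from $x_k$ to $x_{k+1}$ for every $k\le\ell$. A best response to an element of $\Z_N$ leads to some $x_k$, and the only best response to $z$ is $z$. Hence $\{(z,z)\}$ is the only SE.

For $1\le k\le\ell$, let $r_k=|\WR(v_{k-1},v_k)|$. From $x_k$, the $r_k$ draws with pivot $v_k$ lead to $x_{k+1}$, to $x_k$, and to the earlier pairs containing $v_k$. The draws with pivot $v_{k-1}$ lead to $x_k$ and to the pairs before $x_{k-1}$ containing $v_{k-1}$. For $k\ge2$ there are $r_{k-1}-1$ of them. So the index never increases by more than one, and it increases with probability $1/(2r_k)$. For $k\ge2$, it decreases with probability
\[
q_k=1-\frac1{r_k}-\frac1{2(r_{k-1}-1)}.
\]
Let $T_k$ be the expected time from $x_k$ to $x_{k+1}$, which is finite. After a decrease, the run must pass from $x_{k-1}$ to $x_k$ again. Hence $T_k\ge(1-\frac1{2r_k})T_k+q_kT_{k-1}$, that is,
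\begin{equation}\label{eq:growth}
T_k\ge2r_kq_kT_{k-1}.
\end{equation}

Each element of $\Z_N$ occurs $h$ times among $v_1,\dots,v_\ell$, and the first occurrences are $v_1,\dots,v_N$. If $v_k$ is a $j$-th occurrence, then $r_k=2j$, except that $r_k=2j+1$ when $v_k=v_0$. It follows that $\sum_k1/r_k=O(n\log n)$. For $k>N$ we have $r_k\ge4$ and $r_{k-1}\ge3$, so $q_k\ge1/2$. Since $1-\xi\ge\e^{-2\xi}$ on $[0,1/2]$, we also have $q_k\ge\exp(-2/r_k-2/r_{k-1})$. Multiplying \eqref{eq:growth} over $N<k\le\ell$ and using $T_N\ge1$, we get
\begin{equation}\label{eq:last}
T_\ell\ge\Big(\prod_{j=2}^h4j\Big)^N\e^{-O(n\log n)}\ge\Lambda_n\e^{-O(n\log n)}.
\end{equation}
A run from $x_\ell$ visits $x_{\ell+1}$ before the SE, so $T(G)\ge T_\ell$.

For the last claim, let $\phi(x_k)=\sum_{j<k}T_j$. The expected time from $x_k$ to $x_{\ell+1}$ is $\phi(x_{\ell+1})-\phi(x_k)$. So, until $x_{\ell+1}$ is reached, $\phi$ grows by one per episode in expectation. By Markov's inequality, a run from $x_k$, $k\le\ell$, reaches $x_{\ell+1}$ within $\tau$ episodes with probability at most $(\phi(x_\ell)+\tau)/T_\ell$. Now $T_j=4$ for $j<N$. For $j>N$, \eqref{eq:growth} gives $T_j\ge r_jT_{j-1}\ge4T_{j-1}$, and $r_\ell=N$. Hence
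\[
\phi(x_\ell)\le4N+\tfrac43T_{\ell-1}=O(T_\ell/n).
\]
A uniform start is one of $x_1,\dots,x_\ell$ with probability $1-O(1/n)$. Taking $\tau=\lfloor T_\ell/n\rfloor$ and using \eqref{eq:last} completes the proof.
\end{proof}

\begin{rek}
In a tie-free game, strictly best-response self-play iterates the map $s\mapsto\BR(s)$, which becomes periodic within $n$ steps. So it enters an SE of its own digraph within $O(n)$ expected episodes. Better responses are easier to find, as argued in \cite{yan}. Measured in worst-case episodes, this convenience costs a factor of order $\sqrt n$ over that linear bound in tie-free zero-sum games, and a factor $n^{\Theta(n^2)}$ in general.
\end{rek}

\section{Numerical Example}\label{sec:example}

Consider the zero-sum S-NFG on $\{s_1,\dots,s_6\}$ with
\[
J=\begin{pmatrix}
0&-3&3&2&4&4\\
3&0&-3&2&4&4\\
-3&3&0&2&4&4\\
-2&-2&-2&0&-1&0\\
-4&-4&-4&1&0&30\\
-4&-4&-4&0&-30&0
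\end{pmatrix}.
\]
Its SE is $H=\{s_1,\dots,s_4\}^2\setminus\{(s_4,s_4)\}$. Thus $\theta=3$ and
\begin{align*}
\sigma&=(-3,-3,-3,-2,-4,-30),\\
\rho&=(3,3,3,-2,-\infty,-\infty).
\end{align*}
As Theorem~\ref{thm:security} states, $Q=\{s_1,\dots,s_4\}$ is the set where $\sigma\ge-3$. The pair $(s_4,s_4)$ is excluded from $H$ because $2\rho(s_4)<0$.

Other metrics give different answers. The BD metric prefers the sink components of the digraph with edges from $s$ to $\BR(s)$, here $\{s_1,s_2,s_3\}$. It misses the unique maximin strategy $s_4$, which is never a best response. The ND metric prefers the sink component of the digraph with an edge from $s$ to $t$ unless $s$ strictly dominates $t$. Here it prefers all six strategies. Finally, the row sums are $(10,10,10,-7,19,-42)$, so average payoff ranks first the strategy $s_5$, which is not learnable.

\section{Conclusion}\label{sec:conclusion}

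We showed that weakly better-response self-play in symmetric zero-sum games learns exactly the strategies whose security level reaches a threshold, and we characterized the scores that share this property. For uniformly drawn responses, the worst-case learning time is $\Theta(\sqrt m\,n^{3/2})$ in zero-sum games and $(2n/\e)^{n^2/2}\e^{O(n\log n)}$ in general symmetric games. The leading constant for tie-free zero-sum games remains open, as does the learning time with more than two players.

\begin{thebibliography}{99}

\bibitem{yan} R.~Yan, W.~Zhang, R.~Deng, X.~Duan, Z.~Shi, and Y.~Zhong, ``Evaluation and learning in two-player symmetric games via best and better responses,'' arXiv:2204.12791, 2022.

\bibitem{goemans} M.~Goemans, V.~Mirrokni, and A.~Vetta, ``Sink equilibria and convergence,'' in \emph{Proc. IEEE FOCS}, 2005, pp.~142--151.

\bibitem{alpharank} S.~Omidshafiei \emph{et al.}, ``$\alpha$-Rank: Multi-agent evaluation by evolution,'' \emph{Scientific Reports}, vol.~9, 2019.

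\bibitem{survey} O.~Biggar and I.~Shames, ``Preference graphs: A combinatorial tool for game theory,'' arXiv:2502.03546, 2025.

\bibitem{abbadi} O.~Abbadi, R.~Laraki, and P.~Mertikopoulos, ``What preferences can---and cannot---predict in multi-agent online learning,'' arXiv:2608.13810, 2026.

\bibitem{structure} O.~Biggar and I.~Shames, ``The graph structure of two-player games,'' \emph{Scientific Reports}, vol.~13, 2023. arXiv:2209.10182.

\bibitem{attractor} O.~Biggar and I.~Shames, ``The attractor of the replicator dynamic in zero-sum games,'' in \emph{Proc. ALT}, 2024. arXiv:2302.00253.

\bibitem{muller} P.~Muller \emph{et al.}, ``A generalized training approach for multiagent learning,'' in \emph{Proc. ICLR}, 2020. arXiv:1909.12823.

\bibitem{friedman} J.~W. Friedman and C.~Mezzetti, ``Learning in games by random sampling,'' \emph{J. Economic Theory}, vol.~98, no.~1, pp.~55--84, 2001.

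\bibitem{amiet} B.~Amiet, A.~Collevecchio, and K.~Hamza, ``When `better' is better than `best','' arXiv:2011.00239, 2020.

\bibitem{heinrich} T.~Heinrich, Y.~Jang, L.~Mungo, M.~Pangallo, A.~Scott, B.~Tarbush, and S.~Wiese, ``Best-response dynamics, playing sequences, and convergence to equilibrium in random games,'' \emph{Int. J. Game Theory}, 2023. arXiv:2101.04222.

\bibitem{karelas} G.~N. Karelas, G.~Lugosi, and R.-R. Zhang, ``Cycle structure of best-response dynamics in random bimatrix games,'' arXiv:2610.29153, 2026.

\bibitem{ackermann} H.~Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking, ``Uncoordinated two-sided matching markets,'' \emph{SIAM J. Computing}, vol.~40, no.~1, pp.~92--106, 2011.

\bibitem{threshold} N.~V.~R. Mahadev and U.~N. Peled, \emph{Threshold Graphs and Related Topics}. North-Holland, 1995.

\bibitem{levin} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. American Mathematical Society, 2017.

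\bibitem{diaconis} P.~Diaconis and D.~Freedman, ``Iterated random functions,'' \emph{SIAM Review}, vol.~41, no.~1, pp.~45--76, 1999.

\end{thebibliography}

\end{document}
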